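# Converting Acyclic Threshold Networks into Symmetric Networks with Unit Weights and Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that converts any acyclic network of binary threshold units into a symmetric network of polynomial size, in which every weight is −1 and every unit has at most Δ neighbors (Δ is a large absolute constant). Each input is clamped at polynomially many units, and *every* stable state then displays the values computed by the original network. The conversion shows two things: 1) energy minimization can perform feed-forward computations of any depth with no spurious minima, using neither the exponentially scaled weights of [Pinkas 91] nor units of high degree; 2) finding a locally maximal cut is P-complete for unweighted simple graphs of degree at most Δ. The earlier hardness proofs need unbounded weights or unbounded degrees.

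We also show that some repetition of the inputs is necessary. Recurrent networks can be converted when their update order is fixed and a bound on their convergence time is given.

## 1 Introduction

A symmetric connection lets a unit disturb the units that it reads. [Pinkas 91] overcomes this in acyclic networks by scaling the weights entering each unit until they dominate the weights leaving it. The resulting Hopfield network [Hopfield 82] has no spurious stable states, but its weights may grow exponentially with the depth. We ask whether the energy minimization paradigm still contains feed-forward computation when all connections have the same strength and every unit has only a few of them.

The question has a counterpart in complexity theory. [Luby 86] asked whether a locally maximal cut of an unweighted graph can be found fast in parallel. [Schäffer, Yannakakis 91] proved the problem P-complete, using graphs of unbounded degree. It is also P-hard at degree four if exponential weights are allowed ([Monien, Tscheuschner 10]; see also [Elsässer, Tscheuschner 11]). To our knowledge, the case of bounded degree together with bounded weights has been open. Some evidence suggests that it is easy: cubic graphs can be handled in NC (see [Greenlaw et al. 95]), and for every fixed degree polylogarithmically many distributed rounds suffice if local computation is free [Balliu et al. 25].

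We show that this case is already P-complete, and that such networks can evaluate any acyclic network from any initial state. Unlike Pinkas, we pay a polynomial increase in size. We have not tried to make the polynomial or the degree bound small.

Several of our tools are borrowed. The polynomial encodings and their composition come from probabilistically checkable proofs ([Babai et al. 91], [Arora, Safra 98], [Arora et al. 98], [Ben-Sasson et al. 06]). Encodings with a unique correct proof are studied for problems in P by [Dinur et al. 19]. Replacing a variable by an expander is due to [Papadimitriou, Yannakakis 91], and units that reset a faulty computation appear in [Schäffer, Yannakakis 91]. A checkable proof by itself says nothing about local minima. The main new step is to make an encoded computation copy itself exactly in every stable state.

We first describe the model. We then give the conversion and the P-completeness result, and finally discuss recurrent networks.

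## 2 The model

DEFINITION **2.1** *A cut network is a simple graph whose vertices are zero/one units, some of which may be clamped. A state is stable if every unclamped unit disagrees with at least half of its neighbors.*

Without clamped units, the stable states are the locally maximal cuts. A cut network is a symmetric threshold network with weight −1 on every edge and bias equal to half the degree. Our definition lets ties go either way, so it covers the usual rule that a unit fires when its net input is at least zero. Under that rule no asynchronous update decreases the cut, and each change from one to zero increases it. A graph $(V,E)$ therefore makes at most $2|E|+|V|$ changes from any initial state.

As an intermediate form we use high-order networks with continuous activations.

DEFINITION **2.2** *A graded network has units $v$ with values $\xi_v\in[0,1]$, and an energy $F$ that is a sum of polynomial terms. A state is $\delta$-stable if for every unclamped $v$,*
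$$\xi_v>0\Rightarrow \partial_vF\le\delta,\qquad \xi_v<1\Rightarrow\partial_vF\ge-\delta .$$
*A family of graded networks is bounded if its terms come from one finite list (up to renaming of units) and each unit occurs in a bounded number of terms.*

DEFINITION **2.3** *A Boolean term is the multilinear extension of a function $\{0,1\}^k\to\{0,1\}$. Its $k$ arguments are called slots. One unit may fill several slots.*

A Boolean term is the expected value of its function when the slots are rounded independently at random. Its first derivatives in the slots are at most 1 in absolute value, and its second derivatives are at most 2. We write $[\xi\ne\xi']$ for the term that extends inequality. For vectors, $\|z-z'\|$ is the *mean* of $|z_i-z_i'|$.

We use two published results.

FACT **2.1** *There is a constant $\lambda>0$ such that for every $N$ one can construct, in space $O(\log N)$, a multigraph on $N$ vertices with degree at most 32 that satisfies*
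$$\sum_{\text{edges }uv}(\xi_u-\xi_v)^2\ge\lambda\sum_v(\xi_v-\bar\xi)^2$$
*for every real vector $\xi$ with mean $\bar\xi$.*

For square $N$ these are the 8-regular Margulis–Gabber–Galil graphs [Hoory et al. 06, Section 8]. For other $N$, take a square between $N$ and $4N$ and merge groups of at most four vertices.

FACT **2.2** (low degree test [Arora et al. 98]) *There is a constant $\alpha$ with the following property. Let $\mathbb F$ be a finite field of size at least $\alpha d^3$, and let $f:\mathbb F^r\to\mathbb F$. Suppose that for uniform $p',p''\in\mathbb F^r$, the function $\tau\mapsto f(p'+\tau p'')$ has expected relative Hamming distance $\eta$ from the polynomials of degree at most $d$. Then $f$ is within distance $\alpha\eta$ of a polynomial of total degree at most $d$.*

## 3 Converting acyclic networks

THEOREM **3.1** *There are a constant $\Delta$ and a logarithmic space algorithm that converts any acyclic threshold network, with integer weights and inputs $x$, into a cut network of polynomial size and degree at most $\Delta$, such that:*

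1. *every clamped unit is assigned an input bit or a constant (an input bit may be assigned to many units);*
2. *every non-input unit of the original network has a representative that, for every $x$ and in every stable state, holds the value of that unit on $x$.*

### 3.1 Key idea

The scaling of weights can be replaced by the use of copies.

LEMMA **3.1** *Fix $\beta>\delta$. A formula of depth $D$ with binary gates can be implemented by a bounded graded network that reads at most $4^D$ source units, each in one slot of weight $\beta$. Suppose that the sources hold the correct bits, and that the root is read in at most one slot of weight at most $\beta$. Then the root holds the value of the formula in every $\delta$-stable state.*

Proof:
Give a gate two terms $\beta[\xi\ne \mathrm{op}(\xi',\xi'')]$, each reading its own copies of the two sub-formulas. By induction these copies are correct. The two terms push $\xi$ toward the correct bit with derivative $2\beta$, and the reader opposes with at most $\beta$. Since $\beta>\delta$, the unit is exactly correct.
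□

This is Pinkas's argument, and it has polynomial cost at logarithmic depth. To go deeper we need a module that returns more copies than it consumes. Such a module must hold its values more strongly than its sources can push them. It may therefore hold wrong values just as strongly.

We avoid this by copying an encoding of the *entire computation so far*. For a given input, only one encoding is correct. If the content of the module is far from correct, local tests detect this and a flag switches the strong forces off. The weak sources, which we call hints, then rewrite the content. If the content is nearly correct, the strong forces repair it. The work lies in excluding every state between these two cases.

Section 3.2 builds the tests. Section 3.3 turns them into a module that doubles the number of copies. Section 3.4 removes the graded units, and Section 3.5 assembles the network.

### 3.2 Restoring an encoded computation - Details

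#### 3.2.1 Definitions

DEFINITION **3.1** *A system is a solvable set of equations of degree at most two over $\mathbb F_2$, in which $n$ of the variables are called visible. The visible part of a solution $y$ is denoted by $\bar y$. Distinct solutions must satisfy $\|\bar y-\bar y'\|\ge1/8$. The size of the system is its number of variables plus its number of equations. For $z\in[0,1]^n$, let $\mathrm{dist}(z)=\min_y\|z-\bar y\|$.*

DEFINITION **3.2** *A test of order $K$ for a system is a sum $T(z,\pi)$ of Boolean terms with at most $K$ slots each, and with positive weights whose total is at most 1. The units $z_1,\dots,z_n$ are visible and the units $\pi_j$ are hidden. The mass $m_j$ of a unit is the total weight of the slots that it fills. Every hidden unit $j$ has positive mass, and is equipped with:*

- *a target $\pi_j(y)\in\{0,1\}$ for each solution $y$;*
- *a rate $\omega_j\in(0,1]$;*
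- *a set $A(j)$ of other hidden units, called the flags above $j$.*

*Flags always have target 1. A term that contains $j$ contains all of $A(j)$, and $b\in A(j)$ implies $A(b)\subseteq A(j)$. We write $\Pi_j=\prod_{b\in A(j)}\pi_b$.*

Fix a solution $y$, and let $\bar y$ be the target of $z$. The *error* $e_j$ of a unit is its distance from its target. The unit is *wrong* if $e_j>0$. We write $D_j$ for the derivative with respect to $e_j$, so a positive $D_jT$ pushes the unit toward its target.

DEFINITION **3.3** *Given $y$, a constant $c$ and a number $a\ge0$, a hidden unit $j$ is settled at $(z,\pi)$ if*
$$e_j>0\ \Rightarrow\ a\,(D_jT/m_j-c\,\Pi_j)\le-\omega_j, \tag{S1}$$
$$e_j<1\ \Rightarrow\ a\,(D_jT/m_j+c\,\Pi_j)\ge-3\omega_j. \tag{S2}$$

DEFINITION **3.4** *A $(c,K)$-restorer, where $0<c\le1/2$, is a test of order $K$ with rates in $[c,1]$ such that for every solution $y$:*

- **(R1)** *Every visible unit has $m_i\le K/n$, and $|\partial_iT|\le1/n$ everywhere.*
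- **(R2)** *$T(\bar y,\pi(y))=0$, and $T(z,\pi)\ge c\,\mathrm{dist}(z)$ everywhere.*
- **(R3)** *If $\|z-\bar y\|\le c$, then $D_iT(z,\pi(y))\ge c/n$ for every visible $i$.*
- **(R4)** *If $\|z-\bar y\|\le c$, then for all $\pi$ and $a\ge 0$, the mass of the wrong hidden units is at most $1/c$ times the mass of the unsettled hidden units.*

DEFINITION **3.5** *An encoding of a system over a field $\mathbb F$ of size $q$, a power of two, consists of:*

- *a polynomial $g_y:\mathbb F^r\to\mathbb F$ of total degree at most $d$ for each solution $y$, each value of which is given by a polynomial of degree at most two in $y$;*
- *a point $p_i$ for each variable, with $g_y(p_i)=y_i$;*
- *a list of checks, each imposing at most $t$ equations of degree at most two on the values at $t$ points.*

*Every $g_y$ passes all the checks. Every polynomial of total degree at most $d$ that passes more than half of the checks is some $g_y$. We require $q\ge\max\{\alpha d^3,\,4d(t+2)\}$.*

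#### 3.2.2 Intuition

Conditions (S1) and (S2) describe a unit at rest under three forces, measured per unit of mass. The test acts with strength $a$. A hint pulls toward the target with strength between $\omega_j$ and $3\omega_j$. A reader disturbs the unit with strength at most $ac\,\Pi_j$. When $a$ is large the reader is much stronger than the hint, which is the gain that we want.

Property (R4) says in particular that if all hidden units are at rest, then all are correct. We need the proportional form because degree reduction will leave a few units unsettled.

We build restorers recursively. A solution is stored as the table of a polynomial. Each line or curve through the table is watched by a smaller restorer, with flags of its own. If the table is nearly correct, then most of the lines and curves through any given entry are nearly correct, and their restorers repair that entry.

#### 3.2.3 Algorithm

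For $\beta\in\mathbb F$, let $\mathrm{Had}(\beta)\in\{0,1\}^q$ list the values at $\beta$ of all $\mathbb F_2$-linear maps $\mathbb F\to\mathbb F_2$. Distinct words are at distance $1/2$.

The following procedure receives a system with an encoding, and calls a construction of $(c,K)$-restorers for smaller systems. Fix a power of two $\gamma\le c/4$, and assume $q\ge2/\gamma$.

COMPOSE:

1. Create a table $w$ of $M=q^{r+1}$ hidden units with rate 1. It has a block $w(p)$ for each $p\in\mathbb F^r$, with target $\mathrm{Had}(g_y(p))$. Denote the target of the whole table by $w^y$.

2. For every $p',p''\in\mathbb F^r$, create a *line view*. It lists the blocks $w(P(\tau))$, where $P(\tau)=p'+\tau p''$ and $\tau\in U=\mathbb F$. Its system says that these blocks are $\mathrm{Had}(\phi(\tau))$ for a polynomial $\phi$ of degree at most $d$.

3. For the *curve views*, fix a set $U\subset\mathbb F$ of size $q/2$ and distinct $\tau_0,\dots,\tau_t\notin U$. Create one view for every check, visible index $i$, and $p',p''\in\mathbb F^r$. Let $P_0$ be the curve of degree at most $t$ that passes through $p_i$ at $\tau_0$ and through the points of the check at $\tau_1,\dots,\tau_t$. Put
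$$P(\tau)=P_0(\tau)+(p'+\tau p'')\prod_{k=0}^t(\tau-\tau_k).$$
The view lists the blocks $w(P(\tau))$ for $\tau\in U$, followed by $\gamma q|U|$ repetitions of $z_i$. Its system says that the blocks encode a polynomial $\phi$ of degree at most $d(t+2)$, that $\phi(\tau_1),\dots,\phi(\tau_t)$ pass the check, and that the repeated places equal $\phi(\tau_0)$.

4. For each view $\ell$, with list of values $v_\ell$, take a $(c,K)$-restorer $T_\ell(v_\ell,\pi_\ell)$ with new hidden units. Let $\mu_\ell$ be $1/4$ divided by the number of views of its kind. Put
$$T^\circ=\sum_\ell\mu_\ell T_\ell,\qquad T=b\,T^\circ+\theta(1-b).$$
Here $\theta\le 1/2$ is a small rational constant, chosen below, and $b$ is a new flag of rate $c\theta$, placed above all the other hidden units.

The conditions on a view are equations of degree at most two in its bits, all of which are visible. Two allowed polynomials disagree on at least half of $U$, and the blocks make up at least half of the view. So these are systems in the sense of Definition 3.1, of size $q^{O(1)}$. The restriction $y_\ell$ of $(\bar y,w^y)$ to a view is a solution, and it determines the targets of $\pi_\ell$.

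By a *random view* we mean one chosen with probability $2\mu_\ell$. Within each kind, the points $P(\tau)$ for $\tau\in U$ are uniform and pairwise independent.

LEMMA **3.2** *A system with $32\le n\le K$ has a $(2^{-11},K)$-restorer with no hidden units.*

Proof:
Let $T(z)=\mathbb E\,\mathrm{dist}(Z)$, where $Z$ is an independent random rounding of $z$. This is the average of the $n$ Boolean terms $[\mathrm{dist}\ge k/n]$, $k=1,\dots,n$. Property (R1) and the first part of (R2) are immediate, and (R4) is empty.

Let $y(Z)$ be a nearest solution, with ties broken in a fixed way. Take an independent rounding $Z'$. Move from $Z$ to $Z'$ in 32 steps, replacing a fixed block of at most $n/16$ coordinates in each. Every intermediate vector is distributed as $Z$. If a step changes the nearest solution, the two values of $\mathrm{dist}$ sum to at least $1/16$, and this has probability at most $32T$. Hence $\Pr[y(Z)\ne y(Z')]\le1024T$. Some fixed $y$ then has $\Pr[y(Z)\neq y]\le 1024T$, so $\|z-\bar y\|=\mathbb E\|Z-\bar y\|\le1025T$. This proves (R2).

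Suppose $\|z-\bar y\|\le c=2^{-11}$. With probability at least $1-32c$, at most $n/32$ coordinates of $Z$ other than $i$ are wrong. In that case $\bar y$ is nearest for both values of $Z_i$. So $D_iT\ge(1-64c)/n$, which proves (R3).
□

LEMMA **3.3** *Let $\eta$ be the expected distance of a random view from the solutions of its system. Then some solution $y$ has $\|z-\bar y\|+\|w-w^y\|\le C\eta$, where $C$ depends only on $\gamma$.*

Proof:
The left side is at most 2, so we may assume that $\eta$ is small. Let $f(p)$ be a field element whose word is nearest to $w(p)$. Every other word is at distance at least $1/4$ from $w(p)$.

Line views have mean distance at most $2\eta$. Therefore $\|w-\mathrm{Had}\circ f\|\le2\eta$, and on a random line $f$ has mean distance at most $8\eta$ from degree $d$. Fact 2.2 gives a polynomial $g$ of total degree at most $d$ with $\|w-\mathrm{Had}\circ g\|=O(\eta)$.

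In a random curve view, let $\phi$ be the polynomial of a nearest solution. The blocks of the view have expected distance $O(\eta)$ from both $\mathrm{Had}\circ\phi$ and $\mathrm{Had}\circ g\circ P$. These two words are equal or at least $1/4$ apart. So $\phi=g\circ P$ except with probability $O(\eta)$.

Whenever $\phi=g\circ P$, the polynomial $g$ passes the check of the view. Thus $g$ passes more than half of the checks, and $g=g_y$ for some $y$. In the same event, the distance of the view is at least $(\gamma/2)|z_i-y_i|$. Averaging gives $\|z-\bar y\|=O(\eta/\gamma)$.
□

LEMMA **3.4** *For suitable $\theta$ and $c'$, depending only on $c,K$ and $\gamma$, COMPOSE generates a $(c',K+1)$-restorer.*

Proof:
Put $\rho=c^2/8$, and choose $\theta$ with $16C\theta/c\le\rho$. The constant $c'\le c\theta/4$ is chosen last. Constants hidden in $O(\cdot)$ do not depend on it.

*Properties (R1)–(R3).* The views that contain $z_i$ have total coefficient $1/(4n)$. In each of them $z_i$ fills a fraction between $\gamma/2$ and $\gamma$ of the places. This gives (R1). When all hidden units are at their targets, every view is within $\gamma\le c$ of $y_\ell$. Then $D_iT\ge\gamma c/(8n)$, which gives (R3). Clearly $T$ vanishes at the targets. Finally, $T^\circ\ge c\eta/2$ and $T\ge\min\{T^\circ,\theta\}$, so Lemma 3.3 gives (R2).

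*The force on the table.* Fix $y$, and call a view *good* if $\|v_\ell-y_\ell\|\le c$. We claim that if $\|w-w^y\|\le\rho$, and the hidden units $\pi_\ell$ of all good views are at their targets, then every table unit $j$ satisfies
$$D_jT^\circ\ge \frac{c}{8M}. \tag{1}$$

Let $j$ lie in the block of $p$. Consider one kind of view, of length $\nu\in[q|U|,2q|U|]$. Its contribution to $D_jT^\circ$ is
$$\frac1{4q^r}\sum_{\tau\in U}\mathbb E\big[D_{(\tau,j)}T_\ell\ \big|\ P(\tau)=p\big], \tag{2}$$
where $(\tau,j)$ is the place of $j$ in block $\tau$.

The repeated places and block $\tau$ together add at most $2\gamma\le c/2$ to $\|v_\ell-y_\ell\|$. By pairwise independence, the other blocks add at most $\rho$ in conditional expectation. The view is therefore good except with conditional probability $2\rho/c=c/4$. The derivative in (2) is at least $c/\nu$ in a good view, by (R3), and at least $-1/\nu$ always, by (R1). Its expectation is at least $c/(2\nu)$. Each kind thus contributes at least $c/(16M)$, and (1) follows.

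Applying (1) at the targets, and counting mass as in (2), we also get
$$\frac c{8M}\le m_j\le \frac KM. \tag{3}$$

*Property (R4).* Let $\|z-\bar y\|\le c'$, and let $u$ be the mass of the unsettled hidden units. The total mass is at most $K+1$. By taking $c'$ small we may therefore assume that $u$ is below any fixed positive constant. In particular $b$ is settled, since $\theta\le m_b\le1$.

We first show that the wrong hidden units other than $b$ have mass $O(u)$. Every such unit has $|D_jT|/m_j\le b$, $\Pi_j\le b$ and $\omega_j\ge c$. If $ab<c/2$, it violates (S1), and we are done.

So suppose $ab\ge c/2$. Then $b>0$ and $a\ge c/2$. Since $D_bT=\theta-T^\circ$, condition (S2) for $b$ gives
$$T^\circ\le\theta+c'+3c\theta/a\le8\theta .$$
By Lemma 3.3, some solution $y'$ has $\|z-\bar y'\|+\|w-w^{y'}\|\le\rho$. As $\rho+c'<1/8$, we have $y'=y$.

A hidden unit of $T_\ell$ that is settled in $T$ with parameters $(c',a)$ is settled in $T_\ell$ with parameters $(c,ab)$. This is because both $D_jT/m_j$ and $\Pi_j$ acquire the factor $b$. By (R4) for the restorers $T_\ell$, the wrong units among the $\pi_\ell$ of good views have total mass at most $u/c$.

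If we reset these units to their targets, (1) holds. The reset affects terms of total weight at most $u/c$. It therefore changes the derivatives $D_jT^\circ$ of the table units by at most $2Ku/c$ in total absolute value.

Before the reset, a wrong table unit that is settled has $D_jT^\circ<c'm_j\le c/(16M)$, by (S1) and (3). So there are $O(uM)$ such units. By (3) there are also $O(uM)$ unsettled table units. Hence the wrong table units have mass $O(u)$, and $\|w-w^y\|=O(u)$.

The blocks of a view that is not good have mean error above $c/2$. By Markov's inequality such views have probability $O(u)$, so their hidden units also have mass $O(u)$. This accounts for all the hidden units other than $b$.

In both cases, the terms that contain a wrong hidden unit other than $b$ have weight $O(u)$. Together with (R1) this gives $T^\circ\le c'+O(u)\le\theta/2$. Then $D_bT/m_b\ge\theta/2\ge c'$, and (S1) shows that $b$ is not wrong.
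□

LEMMA **3.5** *Fix a constant $q_0$. A system of size $s$ has encodings with $q\ge q_0$ of the following two types:*

*(a) $q=O(1)$, with $2^{O(s^2)}$ points and checks;*

*(b) $q=(\log s)^{O(1)}$, with $s^{O(1)}$ points and checks.*

Proof:
Add the equations $y_j^2=y_j$, so that all solutions over $\mathbb F$ are binary.

(a) Let $g_y(u,W)=\sum u_jy_j+\sum W_{jk}y_jy_k$, with $d=1$. A check chooses vectors $u,u'$ and an $\mathbb F$-linear combination of the equations. It verifies that $g(0)=0$ and that $g(u,0)g(u',0)=g(0,u\otimes u')$. It also verifies the combination, using one more value of $g$. Thus $t=5$.

An affine $g$ that passes more than half of the checks is linear. Its $W$-coefficients are the products of its $u$-coefficients, since otherwise the second equation holds with probability at most $2/q$. Its $u$-coefficients solve the system, since otherwise the third holds with probability at most $1/q$.

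(b) Assume $s\ge4$. Take $H\subset\mathbb F$ of size $h=\lceil\log_2 s\rceil$, and the least $m$ with $h^m>s$. Index the variables by $H^m$, adding a variable $y_0$ that is to equal 1 and padding variables that the equations force to zero. Using $y_0$, write the equations homogeneously as
$$\sum_{j,k\in H^m}B(i,j,k)\,y_jy_k=0\qquad(i\in H^{m+1}).$$
Extend $B$ and $y$ to polynomials $\hat B$ and $\hat y$ of degree less than $h$ in each coordinate. For $x=(i,j,k)\in\mathbb F^{3m+1}$, put
$$Y(x)=\hat y(j),\qquad S_0(x)=\hat B(x)\,Y(0,j,0)\,Y(0,k,0).$$
For $l=1,\dots,2m$, let $S_l(x)$ be the sum of $S_{l-1}$ over the $h$ points obtained from $x$ by replacing the $l$-th coordinate of $(j,k)$ with an element of $H$. The polynomial $S_{2m}$ depends only on $i$, and has degree less than $h$ in each coordinate. It vanishes identically iff all the equations hold.

Let $g_y(x_0,x)$ be the Lagrange interpolation in $x_0$ whose slices at $2m+2$ fixed values of $x_0$ are $Y,S_0,\dots,S_{2m}$. Its total degree is at most $d=(5m+1)h+2m+1$. The point for variable $j$ is $(0,j,0)$ in the slice $Y$.

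There is one check for each point $(x_0,x)$. Reading the slices of $g$ as $Y,S_0,\dots,S_{2m}$, it verifies that:

- $g(x_0,x)$ is the interpolation of its slices at $x$;
- $Y(x)=Y(0,j,0)$, and along each coordinate of $j$, $Y(x)$ is the interpolation of the values on $H$;
- the definitions of $S_0,\dots,S_{2m}$ hold at $x$, and $S_{2m}(x)=0$;
- the value that represents $y_0$ is 1.

This uses $t=O(mh)$ points and equations. For $g$ of degree at most $d$, each equation has degree at most $3d<q/2$ in $(x_0,x)$. If it holds at more than half of the points, it holds identically, by the Schwartz–Zippel bound. The identities force $g=g_y$ for a solution $y$. We can take $q=h^{O(1)}$, and then $q^{3m+2}=s^{O(1)}$.
□

LEMMA **3.6** *There are absolute constants $c,K$ such that every system of size $s$ has a $(c,K)$-restorer of size $s^{O(1)}$ with the following properties. Its weights have a common denominator $s^{O(1)}$, and its rates lie in a fixed finite set. Its targets are polynomials of degree at most 8 in $y$ over $\mathbb F_2$, and every bit of $y$ is a target. The restorer and these polynomials can be constructed in space $O(\log s)$.*

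Proof:
Apply COMPOSE with encoding (a), using Lemma 3.2 for the views. This is possible because the constant $2^{-11}$, which determines $\gamma$ and $q$, does not depend on the length of the views. We obtain restorers of size $2^{O(s^2)}$ for all systems, with absolute constants.

Use these for the views of encoding (b), obtaining size $2^{(\log s)^{O(1)}}$. Then use the result for the views of encoding (b) once more. The size is now $s^{O(1)}2^{(\log\log s)^{O(1)}}=s^{O(1)}$.

Each of the three levels at most doubles the degree of the targets. The bit $y_i$ occurs in $\mathrm{Had}(g_y(p_i))$. Within one call, views of the same kind can be given the same numbers of variables and equations. Hence only a bounded number of different denominators occur, each polynomial in $s$.

All units and terms have indices of $O(\log s)$ bits. All coefficients are given by the sums, products and interpolation formulas above, over fields of polylogarithmic size. They can be evaluated in logarithmic space.
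□

### 3.3 Doubling the copies - Details

Fix a restorer from Lemma 3.6. Put $\kappa=c/K$ and $J=\kappa/8$. Let $L$ be any multiple of the common denominator, and let $\Lambda$ be a large constant.

MODULE($L$):

1. Replace each term of weight $\beta$ by $L\beta$ *test terms* of weight 1. Give every slot its own unit. A hidden unit $j$ is thus replaced by a *cloud* of $Lm_j$ copies.

2. Place the graph of Fact 2.1 on each cloud, with a term $\frac\Lambda2(\xi_u-\xi_v)^2$ for each edge.

3. For each copy $v$ of a hidden unit $j$, introduce a hint $h_v$ and an output $o_v$, with the terms
$$2J\omega_j\,[\xi_v\ne h_v]\qquad\text{and}\qquad \kappa\,[o_v\ne\xi_v]\prod_{b\in A(j)}\xi_{v(b)}.$$
Here $v(b)$ is a copy of the flag $b$ in the test term of $v$. We call the second term a *readout*.

These modules form a bounded family. A hint is read with weight at most $\kappa/4$. The next lemma lets an output be read with total weight $\kappa/2$. Each output of MODULE($L$) can therefore serve as two hints of MODULE($2L$).

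LEMMA **3.7** *There are absolute constants $\Lambda$ and $0<\delta<\kappa/4$ with the following property. Let a graded network contain MODULE($L$). Assume that the cloud units occur in no other terms, and that each output fills other Boolean slots of total weight at most $\kappa/2$. In any $\delta$-stable state in which the visible slots hold $\bar y$ and the hints hold $\pi(y)$, all the outputs hold $\pi(y)$ exactly.*

Proof:
We choose a small constant $\sigma>0$, take $\delta=\sigma$, and choose $\Lambda$ last. Let $e_v$ be the error of a cloud unit, and let $\bar e_j$ be the mean error in cloud $j$. Put
$$Z=\sum_v e_v^2,\qquad V=\sum_j\ \sum_{v\in\text{cloud }j}(e_v-\bar e_j)^2 .$$
Write the derivative of the energy in $e_v$ as $G_v+\Lambda\sum_{u\sim v}(e_v-e_u)$. The part $G_v$ comes from one test term, one hint and at most $K$ readouts, so $|G_v|\le4$. We show that $Z=0$.

*Step 1: disagreement inside the clouds is small relative to the error.* For a test term $t$, let $s_t$ be the sum of the errors of its units. If $s_t\le1/8$, the readout of each of its cloud units pushes the output toward its target with derivative at least
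$$\kappa\cdot\tfrac78\cdot\tfrac34>\kappa/2+\delta .$$
So these outputs are exactly correct.

Let $v$ belong to $t$. If $s_t\le1/8$, the readouts therefore contribute at least $-\kappa s_t$ to $G_v$. Otherwise they contribute at least $-\kappa K\ge-8s_t$. The test term takes values in $[0,1]$ and vanishes at the targets, by (R2), so it contributes at least $-s_t$. The hint contributes at least $2Jc$. Thus $G_v\ge2Jc-9s_t$.

Multiply the stability inequality of each $v$ with $e_v>0$ by $e_v$, and sum. Using Fact 2.1 and $\delta\le Jc$, we get
$$\Lambda\lambda V+Jc\sum_ve_v\ \le\ 9\sum_ts_t^2\ \le\ 9KZ. \tag{4}$$

*Step 2: few units of the restorer are unsettled.* Define a state $\hat\pi$ of the restorer by giving unit $j$ error 0 if $\bar e_j\le\sigma$, error 1 if $\bar e_j\ge1-\sigma$, and error $\bar e_j$ otherwise.

Call a copy *stray* if $|e_v-\bar e_j|>\sigma/2$. Call a test term *spoiled* if it contains a stray copy. Call $j$ *spoiled* if more than a fraction $\sigma$ of its copies lie in spoiled terms. There are at most $4V/\sigma^2$ stray copies, so the spoiled units have mass at most $4KV/(L\sigma^3)$.

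We claim that every unspoiled $j$ is settled at $(\bar y,\hat\pi)$, with $a=1/J$. In an unspoiled term, all copies are within $2\sigma$ of their values in $\hat\pi$. Every readout that contains a copy of $j$ has a factor for each flag in $A(j)$. Hence the mean $\bar G_j$ of $G_v$ over the cloud satisfies
$$\big|\,\bar G_j-D_jT/m_j-2J\omega_j\,\big|\le c\,\Pi_j+O(K\sigma), \tag{5}$$
where $D_jT$ and $\Pi_j$ are evaluated at $(\bar y,\hat\pi)$.

Suppose that $j$ has positive error in $\hat\pi$. Let $\psi(e)=\min\{1,2e/\sigma\}$. Multiply the stability inequalities by $\psi(e_v)$ and sum over the cloud. Since $\psi$ is nondecreasing, the edges contribute
$$\Lambda\sum_{uv}(e_u-e_v)\big(\psi(e_u)-\psi(e_v)\big)\ge0 .$$
Also, $\psi(e_v)=1$ unless $v$ is stray. So $\bar G_j\le\delta+4\sigma$, and (5) gives (S1) once $\sigma$ is small compared with $Jc/K$.

If $j$ has error less than 1 in $\hat\pi$, use the opposite stability inequalities with the multipliers $\psi(1-e_v)$. The edges now contribute at most zero. So $\bar G_j\ge-\delta-4\sigma$, and (5) gives (S2). This proves the claim.

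*Step 3: the error is zero.* By (R4), the units with $\bar e_j>\sigma$ have mass at most $4KV/(Lc\sigma^3)$. Therefore
$$Z=V+\sum_jLm_j\bar e_j^{\,2}\ \le\ \Big(1+\frac{4K}{c\sigma^3}\Big)V+\sigma\sum_ve_v .$$
By (4), the last summand is at most $Z/2$ if $\sigma\le Jc/(18K)$. Again by (4), the first is at most $Z/4$ if $\Lambda$ is large enough. Hence $Z=0$. Now every $s_t$ is zero, so all the outputs are correct by Step 1.
□

### 3.4 From graded units to unit weights - Details

A cut network without clamped units has no preferred side. We therefore store each graded value relative to a local reference sign, which the network may choose freely. In this section we write the activations as $\pm1$.

LEMMA **3.8** *Fix a bounded family of graded networks and $\delta>0$. There are a constant $\Delta$ and a logarithmic space conversion of the family into cut networks of degree at most $\Delta$, such that every stable state determines a $\delta$-stable state $\xi^*$. Each graded unit $v$ has a set $R_v$ of units that all agree, and a reader unit. The reader agrees with $R_v$ if $\xi_v^*=0$, and disagrees if $\xi^*_v=1$.*

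*A graded unit clamped to a bit is represented by units clamped to that bit or to a constant. No other clamping is needed, but the set $R_v$ of any other graded unit may be clamped to either sign.*

Proof:
*Step 1: a quadratic form with nonnegative coefficients.* Substitute $\xi_v=(1+r_vx_v)/2$, where $x_v\in[-1,1]$ and $r_v=\pm1$. Every monomial in the $r$'s and $x$'s has even degree. Use the identity
$$v_1\cdots v_k=\frac1{k!}\sum_{I\subseteq\{1,\dots,k\}}(-1)^{k-|I|}\Big(\sum_{i\in I}v_i\Big)^k .$$
Up to a constant, $F$ becomes a sum of expressions $\phi(S)$. Here $\phi$ is a multiple of an even power $S^k$, taken from a finite list, and $S$ is a sum of at most $k$ variables, possibly repeated. Each variable occurs in a bounded number of these expressions.

For each expression take $B\ge1+\max_{|S|\le k}|\phi''(S)|$, and put $\psi(S)=BS-\phi'(S)$. This function is odd, and $1\le\psi'\le2B$. Let $1/\eta$ be a large integer. For $l=1,\dots,k/\eta$, put
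$$\beta_l=\tfrac12\big(\psi(l\eta)-\psi((l-1)\eta)\big)\in[\eta/2,\,B\eta].$$
Telescoping gives
$$\sum_l\beta_l\big(\mathrm{sgn}(S+l\eta)+\mathrm{sgn}(S-l\eta)\big)=\psi(S)+O(\eta). \tag{6}$$
This remains true if every sign is changed by at most $\eta$, and the boundedly many signs with argument in $[-\eta,\eta]$ are replaced by arbitrary numbers in $[-1,1]$.

For each expression, introduce two opposite signs $r^+,r^-$ and variables $\chi_l^\pm\in[-1,1]$. Replace $\phi(S)$ by
$$\frac B2S^2+\sum_l\beta_l\Big(\chi_l^+(S+l\eta\, r^+)+\chi_l^-(S+l\eta\, r^-)\Big).$$
The total is a quadratic form $G$ with nonnegative coefficients. Suppose that every $\chi$ and every unclamped $x_v$ satisfies the following condition:

$(\ast)$ if the derivative of $G$ in the variable exceeds $\eta^3$ in absolute value, then the variable is within $\eta$ of minus the sign of that derivative.

Then $\chi^\pm_l$ is within $\eta$ of $-\mathrm{sgn}(S+l\eta r^\pm)$ whenever the argument exceeds $\eta$ in absolute value. By (6), for either orientation of each pair $(r^+,r^-)$,
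$$\frac{\partial G}{\partial x_v}=\frac{r_v}2\,\partial_vF(\xi)+O(\eta).$$
Obtain $\xi^*$ by rounding to an endpoint every $\xi_v$ that is within $\eta$ of it. This changes each derivative of $F$ by $O(\eta)$. The hidden constants do not depend on $\eta$. For small enough $\eta$, condition $(\ast)$ therefore makes $\xi^*$ a $\delta$-stable state. Fix such an $\eta<1/4$.

*Step 2: the graph.* A fixed positive multiple of the Hessian of $G$ is a symmetric matrix $(p_{ij})$, whose entries lie in a fixed finite subset of $[0,1]$. Each row has at most $N$ nonzero entries, for a constant $N\ge 1$.

Represent each variable by a cluster of $Q$ units, with $Q$ odd, and let its value be their mean. Where $p_{ij}>0$, join clusters $i$ and $j$ by a graph whose $Q\times Q$ adjacency matrix is within $\zeta Q$, in operator norm, of the matrix with all entries $p_{ij}$. For $i=j$ this is a simple graph inside the cluster. For any constant $\zeta>0$, random graphs have this property once $Q$ is a large enough constant. We fix one graph for each density.

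The reader of $v$ is a unit joined only to the cluster of $x_v$. It takes the sign opposite to $x_v$.

For a unit in the cluster $i$ of an $x$ or a $\chi$, the sum of its neighbors divided by $Q$ is $\sum_jp_{ij}\cdot(\text{value of }j)$ plus an error. The root mean square of these errors over the cluster is at most $N\zeta+1/Q$. In a stable state, a unit has the sign opposite to the sum of its neighbors whenever that sum is nonzero. Chebyshev's inequality now gives $(\ast)$, if $\zeta$ is small and $Q$ is large.

*Step 3: the signs.* It remains to make the clusters of the reference signs unanimous. For a pair of clusters $R^+,R^-$, add two sets $Y,Y'$ of even size greater than $NQ$. Join $Y$ completely to $R^+\cup Y'$, and join $Y'$ completely to $R^-$.

The units of $Y$ have the same neighbors and odd degree, so they agree. They form a strict majority of the neighbors of each unit in $R^+\cup Y'$, so all those units take the opposite sign. In the same way $Y'$ forces $R^-$. Thus $R^+$ and $R^-$ are unanimous and opposite. For the cluster $R_v$ of $r_v$, use the same device with an otherwise unused partner.

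If $\xi_v^*=1$ then $x_v$ has the sign of $r_v$, and if $\xi_v^*=0$ it has the opposite sign. This gives the claim about the reader. To clamp $\xi_v$ to a bit, clamp $R_v$ to $+1$ and the cluster of $x_v$ to that bit. The proof uses only the unanimity of $R_v$, so clamping any other $R_v$ does no harm.

The graph is simple and has bounded degree. It is obtained by local replacements of constant size.
□

### 3.5 The conversion algorithm

First replace the threshold units by standard circuits for addition and comparison. We obtain a circuit of polynomial size with binary gates $u_1,\dots,u_s$, listed in topological order. We may assume that it has at most $s$ inputs.

Let $\mathrm{code}(x)$ be a linear binary code of polynomial length and relative distance at least $1/8$. For example, treat the bits of $x$ as coefficients of a polynomial over a binary field of size between $2s$ and $4s$, and apply $\mathrm{Had}$ to its values.

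Let $\Sigma_l$ be the system with variables $(z,x,u_1,\dots,u_s)$ which says that $z=\mathrm{code}(x)$, that the first $l$ gates are evaluated correctly, and that the other $u$'s are zero. The variables $z$ are visible. There is exactly one solution $y^l$ for each $x$, so Definition 3.1 is satisfied.

The solution $y^l$ has degree at most two in $x,u_1,\dots,u_{l-1}$. By Lemma 3.6, each target $\pi_j(y^l)$ has degree at most 16 in these bits. It therefore has a formula of depth $O(\log s)$.

CONVERT:

For $l=1,\dots,s$, perform steps 1–4.

1. Construct the restorer of $\Sigma_l$, with common denominator $L$.

2. Create MODULE($L$), MODULE($2L$), …, MODULE($2^RL$). Use each output of one module as two hints, for the same hidden unit, in the next module.

3. Compute each hint of the first module by its own formula, using Lemma 3.1 with $\beta=\kappa/4$. For a source that is an input bit, use a new clamped unit. For a source among $u_1,\dots,u_{l-1}$, use an unused output with that target from the last module of stage $l-1$.

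4. Compute each visible slot of every module by its own formula for the appropriate bit of $\mathrm{code}(x)$, using Lemma 3.1 with $\beta=1$ and new clamped sources.

Finally, apply Lemma 3.8 to the whole graded network.

Proof of Theorem 3.1:
The number of sources needed in step 3 is bounded by a polynomial in $s$ that does not depend on $R$. Choose $R=O(\log s)$ so that $2^R$ exceeds this bound. Since $Lm_j\ge1$, the last module of a stage has at least $2^R$ outputs for each hidden unit. There are thus enough sources for the next stage.

The graded networks have polynomial size and form a bounded family. They are generated in logarithmic space.

Consider a $\delta$-stable state, with $\delta$ from Lemma 3.7. By Lemma 3.1, all visible slots are correct. Assume that the last outputs of stage $l-1$ are correct (for $l=1$ nothing is assumed). Lemma 3.1 shows that the first hints of stage $l$ hold $\pi(y^l)$. Lemma 3.7, applied to the modules in order, shows that all their outputs hold $\pi(y^l)$. By induction, the last outputs of stage $s$ include the values of all the gates.

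For each unit of the original network, choose such an output $v$ and clamp $R_v$ to activation zero. By Lemma 3.8, the reader of $v$ is the required representative.
□

### 3.6 Finding a stable state is P-complete

THEOREM **3.2** *There is a constant $\Delta$ such that finding a locally maximal cut in an unweighted simple graph of degree at most $\Delta$ is P-complete under logarithmic space reductions. More precisely, a circuit with a given input can be converted into such a graph with two marked vertices. Every locally maximal cut separates them if the circuit outputs one, and none does if it outputs zero.*

Proof:
A locally maximal cut is found by at most $|E|$ improving moves. For hardness, we reduce from the circuit value problem (see [Greenlaw et al. 95]).

Run CONVERT, but substitute the given bits for the clamped graded units before applying Lemma 3.8. The family remains bounded, and the graph has no clamped units. Let $v$ be a last output whose target is the output gate. Mark the reader of $v$ and one unit of $R_v$.
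□

Unless P = NC, no parallel algorithm can therefore find even one stable state of these networks in polylogarithmic time with polynomially many processors. This holds whether or not the algorithm follows the dynamics of the network.

### 3.7 Inputs must be repeated

Theorem 3.1 cannot hold with one clamped unit for each input.

LEMMA **3.9** *Suppose that a cut network has degree at most $\Delta$ (where $\Delta\ge2$), that each input is clamped at no more than $k$ units, and that some unit equals $f(x)$ in every stable state. Then $f$ depends on at most $\Delta^{2\Delta k+1}$ inputs.*

Proof:
Let $x,x'$ differ only in bit $i$, with $f(x)\ne f(x')$. Start from a maximum cut for $x$, and change the clamped units to $x'$. Both the current cut and the optimum change by at most $\Delta k$. So at most $2\Delta k$ improving moves lead to a stable state.

A unit can make its first move only after one of its neighbors has changed, and the output must change. Hence a copy of $x_i$ lies within distance $2\Delta k$ of the output. There are at most $\Delta^{2\Delta k+1}$ units within that distance.
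□

A function that depends on $n$ inputs thus needs $\Omega(\log n)$ copies of some input. We use polynomially many, and the right number is an open problem. So is the smallest $\Delta$ in Theorem 3.2.

## 4 Recurrent networks

Suppose that a recurrent threshold network is updated in parallel, or in a given fixed order, and that it converges from every initial state within $l$ steps. As in [Pinkas 91, Section 4.1], we can unroll it into $l$ layers whose input is the initial state. Theorem 3.1 then gives the following.

COROLLARY **4.1** *Such a network can be converted into a cut network of degree at most $\Delta$, whose size is polynomial in $l$ and in the description of the network. When the initial state is clamped (with repetitions), every stable state displays the state to which the recurrent network converges.*

At bounded degree, a cut network converges after a number of changes linear in its size. Conversely, by Theorem 3.1, any polynomial time computation can be carried out by such networks of polynomial size. With repeated inputs, uniform polynomial size families of bounded degree cut networks whose stable states all agree on the output therefore decide exactly the languages in P.
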